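# A Calculus for Critical Radii of Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for empirical risk minimization (ERM) depend on the critical radius of a loss class. That class is usually built from simpler ones, and it is their critical radii that are known. We ask whether the first can be bounded using only the second, and show that it can for bounded convex classes. Pairwise differencing, reweighting and conditioning increase the critical radius by at most a universal factor, and squared radii are subadditive under sums up to such a factor. Our main result concerns a bounded Lipschitz map of polynomial degree $D$, applied pointwise to classes with radii $\delta_1,\dots,\delta_m$. The resulting class has squared critical radius at most $C\log(eD)\sum_j\delta_j^2$, with $C$ universal. No entropy, curvature, overlap or compatibility condition is needed. The factor $\log D$ is optimal. It leads to sharp losses of $\log\log(1/\delta)$ for analytic maps and $\log(1/\delta)$ for Lipschitz maps, and no estimator can avoid these losses. Without convexity, even multiplication by an indicator can cost a full logarithm.

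## 1 Introduction

The rate of an empirical risk minimizer is commonly expressed through a *critical radius*, the scale $\delta$ at which a localized Rademacher complexity drops below $\delta^2$ (Bartlett et al., 2005; Koltchinskii, 2006; Wainwright, 2019). The recent guide of van der Laan (2026) organizes ERM theory around this quantity, and attaches three different radii to one optimization class $\mathcal F$:

- its general regret theorem uses the star hull of a loss-difference class;
- its bound for Lipschitz losses uses $\mathcal F-f_0$;
- its theorem on in-sample nuisance estimation uses $\mathcal F-\mathcal F$.

To pass from $\mathcal F$ to the loss class, the guide switches to entropy integrals, because covering numbers have a calculus: they can be followed through sums, products and Lipschitz maps. The switch has a cost. A bounded $k$-dimensional linear model has squared critical radius of order $k/n$, whereas its entropy integral gives $(k/n)\log(n/k)$. The guide remarks, in its Appendix B.3, that working with the loss class or with $\mathcal F-f_0$ usually gives comparable guarantees.

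This suggests a question. **Do critical radii have a calculus of their own?** Given only the critical radii of $\mathcal F_1,\dots,\mathcal F_m$, what can be said about that of
$$\varphi(\mathcal F_1,\dots,\mathcal F_m):=\{z\mapsto\varphi(z,f_1(z),\dots,f_m(z)):f_j\in\mathcal F_j\}\,?$$

We answer this question for bounded convex classes. Differences, sums, reweighting and conditioning cost only universal constants (Theorem 1). The cost of a nonlinear map is the logarithm of the degree of a polynomial that approximates it (Theorem 2), and this cannot be improved (Theorem 3). In particular, products of classes, the squared loss and the R-learner loss cost only constants, while the hinge can cost a logarithm.

**Scope.** We treat uniformly bounded classes and i.i.d. data. The improvement over covering-number arguments is logarithmic, and no covering numbers need to be computed. The improvement over contraction arguments is the removal of curvature, overlap and ill-posedness constants, which can be arbitrarily large.

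**Related work.** Contraction inequalities (Ledoux and Talagrand, 1991; Maurer, 2016) and chain rules (Maurer, 2014; Chu and Raginsky, 2023) give a calculus for unlocalized complexities. Their localized uses, as in Wainwright (2019, Theorem 14.20) and Foster and Syrgkanis (2023), localize in the norm of the *inputs* $f_j$. A critical radius localizes in the norm of the *output*.

For linear spaces and kernel balls, linear operations can be handled by counting dimensions or eigenvalues (Mendelson, 2002). Polynomial images of finite-dimensional spaces are treated by Warren (1968), Yomdin and Comte (2004) and Zhang and Kileel (2023). For general convex sets, local entropies and local Gaussian widths are studied by Neykov (2022), Mourtada (2023) and Pathak and Zhivotovskiy (2026). Mourtada also considers sums and difference bodies for the Wills functional, which is a global complexity. We know of no earlier version of Theorems 1 and 2 for general convex classes.

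The proofs borrow Ruzsa's counting and covering arguments (see Tao and Vu, 2006), the semigroup method from the theory of $K$-convexity (Pisier, 1989), and a volume comparison of Kanter (1977) and Vaaler (1979).

**Organization.** Section 2 fixes notation and Section 3 outlines the argument. Section 4 states the rules and the matching lower bounds. Section 5 applies them to ERM. The appendices contain all proofs.

## 2 Preliminaries

### 2.1 Setup and notation

Let $Z_1,\dots,Z_n\in\mathcal Z$ be i.i.d. with law $P$ and empirical measure $P_n$. Write $\|\cdot\|$ and $\|\cdot\|_n$ for the $L^2(P)$ and $L^2(P_n)$ norms. With independent random signs $\epsilon_i$, put $P_n^\epsilon g:=n^{-1}\sum_i\epsilon_ig(Z_i)$ and
$$\mathfrak R_n(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}P_n^\epsilon g,\qquad \mathfrak R_n(\mathcal G,\delta):=\mathfrak R_n(\{g\in\mathcal G:\|g\|\le\delta\}).$$
The critical radius is
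$$\delta_n(\mathcal G):=\inf\{\delta>0:\mathfrak R_n(\mathcal G,\delta)\le\delta^2\}.$$
Bounds on functions hold pointwise, and suprema are assumed measurable. The constants $C,c>0$, and those hidden in $\lesssim$ and $\asymp$, are universal.

Let $\mathrm{star}(\mathcal G):=\{tg:g\in\mathcal G,\ t\in[0,1]\}$. If $\mathcal G$ is star-shaped, then $\mathfrak R_n(\mathcal G,\delta)/\delta$ is nonincreasing. We use the following consequences without comment:

- $\mathfrak R_n(\mathcal G,r)\le r\delta$ whenever $r\ge\delta\ge\delta_n(\mathcal G)$;
- if $A\ge1$ and $\mathfrak R_n(\mathcal G,\delta)\le A\delta^2$, then $\delta_n(\mathcal G)\le A\delta$;
- $\delta_n(A\mathcal G)\le A\delta_n(\mathcal G)$ for $A\ge1$.

### 2.2 Input and output radii

We measure a convex input class by its critical radius at the least favorable target:
$$\bar\delta_n(\mathcal F):=n^{-1/2}\vee\sup_{f_0\in\mathcal F}\delta_n(\mathcal F-f_0).$$
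We measure an output class $\mathcal H$, which need not be convex, by $\delta_n(\partial\mathcal H)$, where
$$\partial\mathcal H:=\mathrm{star}(\mathcal H-\mathcal H).$$
This dominates $\delta_n(\mathrm{star}(\mathcal H-h_0))$ for every $h_0\in\mathcal H$. The inputs satisfy the following condition.

**A1)** *(Bounded convex inputs.)* The class is convex and its members take values in $[-1,1]$.

## 3 Proof blueprint

### 3.1 Warm-up: where contraction stops

Fix a weight $w$ with $|w|\le1$. Contraction bounds the complexity of
$$\{w(f-f_0):\|f-f_0\|\le\delta\}.$$
The critical radius of the weighted class concerns the larger set
$$\{w(f-f_0):\|w(f-f_0)\|\le\delta\}.$$
Unless $|w|$ is bounded below, this set involves functions $f$ that are far from $f_0$. The same difficulty arises for $f_1+f_2$ and $f_1f_2$, whose components may cancel.

For a $k$-dimensional linear model the difficulty disappears, because a linear image again has dimension at most $k$. We show that, for a convex class, $k:=n\bar\delta_n^2(\mathcal F)$ can play the role of the dimension.

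### 3.2 The three steps

**Step 1. Use midpoints.** The critical inequality forces the packing numbers of $\mathcal F$ at neighboring scales to differ by a factor of at most $e^{Ck}$. Since $\mathcal F$ contains its midpoints, counting arguments turn this into the rules for differences, reweighting and conditioning.

**Step 2. Isolate a bounded parametric part.** On the sample, $\mathcal F$ is covered by $e^{Ck}$ uniformly bounded affine pieces of dimension $Ck$, up to a remainder with small *unlocalized* complexity.

**Step 3. Treat the two parts differently.** On the affine pieces, we count sign patterns of polynomials, which is insensitive to cancellation. On the remainder, we apply contraction, made uniform over the pieces by chaining in the supremum norm. The degree enters both bounds through $\log D$.

## 4 The calculus

### 4.1 Linear operations

**Theorem 1 (Linear rules).** Let $\mathcal F,\mathcal F_1,\dots,\mathcal F_m$ satisfy A1.

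1. *(Differences.)* $\delta_n(\mathcal F-\mathcal F)\lesssim\bar\delta_n(\mathcal F)$.
2. *(Reweighting and conditioning.)* Let $|w|\le1$, let $X$ be a function of $Z$, and define $\Pi f:=\mathbb E[w(Z)f(Z)\mid X]$ through a regular conditional distribution. Then $\bar\delta_n(\Pi\mathcal F)\lesssim\bar\delta_n(\mathcal F)$.
3. *(Sums.)* If $\mathcal H\subseteq\mathcal F_1+\dots+\mathcal F_m$ is bounded by $1$, then $\delta_n^2(\partial\mathcal H)\lesssim\sum_{j}\bar\delta_n^2(\mathcal F_j)$.

Part 1 moves the supremum over the center $f_0$ inside the expectation. A data-dependent target is therefore no more costly than the worst fixed target. In particular, the radius of $\mathcal F-\mathcal F$ in Theorem 9 of van der Laan (2026) may be replaced by $\bar\delta_n(\mathcal F)$. Part 2 is a data-processing inequality for critical radii, and $X=Z$ gives pure reweighting. The constant in part 3 depends neither on $m$ nor on the angles between the components.

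### 4.2 Nonlinear operations

Consider a map $\varphi:\mathcal Z\times[-2,2]^m\to[-1,1]$ satisfying the following conditions. Other bounds and Lipschitz constants are handled by rescaling.

**A2)** *(Lipschitz map.)* $|\varphi(z,u)-\varphi(z,u')|\le\|u-u'\|_2$ for all $z,u,u'$.

**A3)** *(Polynomial approximation.)* There are $D\ge1$ and $\beta\in[0,1]$ such that, for each $z$, some polynomial $p_z$ of total degree at most $D$ satisfies $|\varphi(z,\cdot)-p_z|\le\beta$ on $[-2,2]^m$.

The following is our main result.

**Theorem 2 (Composition rule).** Let $\mathcal F_1,\dots,\mathcal F_m$ satisfy A1, and let $\varphi$ satisfy A2 and A3. Then
$$\delta_n^2\bigl(\partial\varphi(\mathcal F_1,\dots,\mathcal F_m)\bigr)\ \lesssim\ \log(eD)\sum_{j=1}^m\bar\delta_n^2(\mathcal F_j)+\beta .$$

Write $\delta^2:=\sum_j\bar\delta_n^2(\mathcal F_j)$ and suppose that $\delta\le e^{-e}$. Taking $\beta\le\delta^2$ gives three regimes for maps satisfying A2.

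| The map $\varphi(z,\cdot)$ | Approximation used | Bound on the squared radius |
|---|---|---|
| Polynomial of degree $D$ | Exact | $\delta^2\log(eD)$ |
| Holomorphic and bounded by $1$ on the polydisc of radius $4$ | Taylor, $D\asymp\log(1/\delta)$ | $\delta^2\log\log(1/\delta)$ |
| Lipschitz | Bernstein polynomials, $D\asymp m^2\delta^{-4}$ | $\delta^2\log(m/\delta)$ |

### 4.3 Sharpness

All three rows are attained already for $m=1$.

**Theorem 3 (Lower bounds).** Let $k\ge1$, $n\ge Ck$ and $D\ge C$ be integers. For each of the following statements there is a distribution $P$ under which it holds.

1. There are a class $\mathcal F$ satisfying A1, with $\bar\delta_n^2(\mathcal F)\le k/n$, and a map $\varphi$ satisfying A2 and A3 with $\beta=0$, such that $\mathcal H=\varphi(\mathcal F)$ has
$$\delta_n^2(\partial\mathcal H)\gtrsim\frac kn\log\Bigl(D\wedge\frac nk\Bigr).$$
If $D\le c\log(n/k)$, then $\varphi(z,\cdot)$ is also bounded by $1$ on the complex disc of radius $4$.
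2. There is a class $\mathcal F$ satisfying A1, with $\bar\delta_n^2(\mathcal F)\le3k/n$, such that $\mathcal H=\{f_+/2:f\in\mathcal F\}$ has $\delta_n^2(\partial\mathcal H)\gtrsim(k/n)\log(n/k)$.
3. There are a nonconvex class $\mathcal F$ bounded by $1$, with $\delta_n^2(\partial\mathcal F)\le4k/n$, and an indicator $w$, such that $\mathcal H=w\mathcal F$ has $\delta_n^2(\partial\mathcal H)\gtrsim(k/n)\log(n/k)$.

In each case, the same lower bound holds for the minimax squared $L^2(P)$ risk of estimating $h\in\mathcal H$ from $n$ copies of $(Z,Y)$, where $Y\in\{-1,1\}$ and $\mathbb E[Y\mid Z]=h(Z)$.

## 5 Consequences for ERM

### 5.1 A regret bound in terms of the input classes

Let $\mathcal F$ be any subset of $\mathcal F_1\times\dots\times\mathcal F_m$. Put $\ell(z,f):=\varphi(z,f(z))$ and $R(f):=P\ell(\cdot,f)$. Let $f_0$ and $\hat f_n$ minimize the population and empirical risks over $\mathcal F$.

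**A4)** *(Bernstein condition.)* There is $c_{\rm Bern}\ge1$ such that, for all $f\in\mathcal F$,
$$\mathrm{Var}\{\ell(Z,f)-\ell(Z,f_0)\}\le c_{\rm Bern}\{R(f)-R(f_0)\}.$$

**Corollary 1 (Regret bound).** Under the conditions of Theorem 2 and A4, with probability at least $1-\eta$,
$$R(\hat f_n)-R(f_0)\lesssim c_{\rm Bern}\Bigl[\log(eD)\sum_{j=1}^m\bar\delta_n^2(\mathcal F_j)+\beta+\frac{\log(1/\eta)}n\Bigr].$$

This is a counterpart of Corollary 3 of van der Laan (2026), with Rademacher radii in place of entropy radii and with no $(\log n)/n$ term. The minimizer $f_0$ need not be identifiable. Applying Theorem 3 with the squared loss shows that no estimator can remove the factor $\log D$ in the range $D\le n/k$.

### 5.2 Illustrative examples

**Example 1 (Regression with an interaction).** Suppose that $|Y|\le1$ and $\mathbb E[Y\mid X]=f_1+f_2f_3$, where $f_j\in\mathcal F_j$ and each class satisfies A1. Let $\mathcal F_1$ lie in a $d$-dimensional linear space, let $\mathcal F_2$ be the convex hull of $p$ functions, and let $\mathcal F_3$ be a kernel ball. The squared loss has degree four in $(f_1,f_2,f_3)$, and A4 holds because the model is correctly specified. For every design, with probability at least $1-\eta$, least squares has squared prediction error at most a universal multiple of
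$$\frac dn+\sqrt{\frac{\log(2p)}n}+\bar\delta_n^2(\mathcal F_3)+\frac{\log(1/\eta)}n .$$

**Example 2 (The R-learner without overlap).** Consider the loss $\{y-\mu(x)-(a-\pi(x))f(x)\}^2$, with all quantities bounded by $1$ and $\mathcal F$ convex. For fixed $(\mu,\pi)$ this is least squares over a convex class, so A4 holds with a universal constant. The regret is at most of order $\bar\delta_n^2(\mathcal F)+\log(1/\eta)/n$, with no lower bound on $\pi(1-\pi)$. If $\mu$ and $\pi$ also range over convex classes, Theorem 2 bounds the squared radius of the joint loss class by a constant times the sum of the three squared radii.

**Example 3 (Conditional moment models).** Guarantees for minimax estimators, such as those of Dikkala et al. (2020), assume a bound on the critical radius of a class of products $(f-f_0)g$, where $g\in\mathcal G$ is a test function. For bounded convex classes, Theorem 2 supplies the bound $C\{\bar\delta_n(\mathcal F)+\bar\delta_n(\mathcal G)\}$. For the ideal test functions $g=\mathbb E[f-f_0\mid X]$, Theorem 1 reduces this to $C\bar\delta_n(\mathcal F)$, however ill-posed the problem is.

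## 6 Conclusion

For bounded convex classes, critical radii can be carried through the usual constructions without passing to covering numbers. Linear operations and polynomials of fixed degree cost constants, and other maps cost the logarithm of their approximation degree. We do not know how far these rules extend to unbounded classes under moment conditions.

## Appendix A. Tools

### A.1 Notation and standard results

For bounded $A\subset\mathbb R^n$, let $b(A):=\mathbb E\sup_{x\in A}\langle\epsilon,x\rangle$. This functional is translation invariant, additive over Minkowski sums, and unchanged by taking convex hulls. The Euclidean and supremum-norm unit balls are $B_2$ and $B_\infty$.

A set is *$r$-separated* if its distinct points are more than $r$ apart. Let $M(K,r)$ be the largest size of an $r$-separated subset of $K$. Then $K$ is covered by $M(K,r)$ closed balls of radius $r$ centered in $K$. Conversely, a cover by $N$ balls of radius $r$ implies $M(K,2r)\le N$.

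We use symmetrization, scalar contraction, Gaussian concentration, and the inequalities of Dudley and Sudakov. We also use the following results.

**(F1)** *Talagrand's inequality* (Boucheron et al., 2013, Chapter 12). Suppose that $\|g\|\le\sigma$ and $|g|\le B$ on $\mathcal G$. If $Y$ is $\sup_g|P_n^\epsilon g|$ or $\sup_g|(P_n-P)g|$, then for $q\ge1$,
$$(\mathbb EY^q)^{1/q}\lesssim\mathbb EY+\sigma\sqrt{q/n}+Bq/n.$$

**(F2)** *Unions* (from Ledoux and Talagrand, 1991, Theorem 4.7). If $A_1,\dots,A_N\subseteq\rho B_2$, then $b(\bigcup_lA_l)\le\max_lb(A_l)+C\rho\sqrt{\log N}$.

**(F3)** *Sudakov minoration for signs* (Talagrand, 2021, Section 6.4). If $A\subseteq2B_\infty$ is $r$-separated, then $b(A)\gtrsim\min\{r\sqrt{\log|A|},r^2\}$.

**(F4)** *Vector contraction* (Maurer, 2016). Let $A\subseteq A_1\times\dots\times A_m$ with $A_j\subset\mathbb R^n$. View $x\in A$ as an $n\times m$ matrix with rows $x_i$. If $|\psi_i(x)-\psi_i(x')|\le\tau\|x_i-x_i'\|_2$ for all $i$ and all $x,x'\in A$, then $b(\{(\psi_i(x))_i:x\in A\})\le\sqrt2\,\tau\sum_jb(A_j)$.

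**(F5)** *Sign patterns* (Warren, 1968). Any $N\ge d$ real polynomials of degree at most $D$ in $d$ variables realize at most $(4eDN/d)^d$ sign vectors in $\{-1,1\}^N$.

**(F6)** *Milman's ellipsoid* (Pisier, 1989, Chapter 7). For each symmetric convex body in $\mathbb R^N$ there is a centered ellipsoid such that each of the two bodies is covered by $e^{CN}$ translates of the other.

### A.2 From the population to the sample

Let $\mathcal G|_n:=\{(g(Z_i))_{i\le n}:g\in\mathcal G\}$. For star-shaped $\mathcal G$, let $\hat k(\mathcal G)$ be the smallest $k\ge1$ with $b(\mathcal G|_n\cap\sqrt kB_2)\le k$. The next two lemmas are forms of standard facts.

**Lemma 1 (Empirical and population radii).** If $\mathcal G$ is star-shaped and bounded by $2$, then $\mathbb E\hat k(\mathcal G)\asymp1\vee n\delta_n^2(\mathcal G)$.

*Proof.* Let $\delta:=n^{-1/2}\vee\delta_n(\mathcal G)$ and $r\ge\delta$. Define
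$$Y_1:=\sup_{\|g\|\le2r}|(P_n-P)g^2|,\qquad Y_2:=\mathbb E_\epsilon\sup_{\|g\|\le2r}|P_n^\epsilon g|.$$
Symmetrization, contraction, Jensen's inequality and (F1) give $(\mathbb EY_i^4)^{1/4}\lesssim r\delta$.

Suppose that $Y_1,Y_2\le r^2$. Then $\|g\|_n\le r$ implies $\|g\|\le2r$, since otherwise rescaling $g$ to norm $2r$ would give $Y_1\ge3r^2$. The bound on $Y_2$ now yields $\hat k\le nr^2$. Hence $\Pr(\hat k>nr^2)\lesssim(\delta/r)^4$, and integration gives $\mathbb E\hat k\lesssim n\delta^2$.

Conversely, put $\Delta^2:=\mathbb E\hat k/n$, $x:=\mathfrak R_n(\mathcal G,\Delta)$ and $\hat\rho:=\sqrt n\sup_{\|g\|\le\Delta}\|g\|_n$. Symmetrization and contraction give $\mathbb E\hat\rho^2\le n(\Delta^2+8x)$. Star-shapedness gives $b(\mathcal G|_n\cap\hat\rho B_2)\le\hat\rho\,\hat k^{1/2}+\hat k$. By Cauchy–Schwarz, $x\le\Delta(\Delta^2+8x)^{1/2}+\Delta^2$, so $x\lesssim\Delta^2$. ∎

**Lemma 2 (Local packings).** There is a universal $C_0\ge2$ with the following properties.

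(a) Let $\mathcal G$ be star-shaped and bounded by $2$, and let $\delta\ge n^{-1/2}\vee\delta_n(\mathcal G)$. For $r\ge C_0\delta$,
$$M(\{g\in\mathcal G:\|g\|\le4r\},r)\le e^{Cn\delta^2}.$$

(b) Let $A\subseteq2B_\infty$ be star-shaped, and let $k\ge1$ satisfy $b(A\cap\sqrt kB_2)\le k$. For $r\ge C_0\sqrt k$, we have $M(A\cap4rB_2,r)\le e^{Ck}$.

*Proof.* For (a), rescaling reduces the claim to $r=C_0\delta$. If $|h|\le4$ and $\|h\|>r$, Chernoff's bound gives $\Pr(\|h\|_n^2\le r^2/2)\le e^{-nr^2/128}$.

Suppose that there were $\lfloor e^{nr^2/256}\rfloor$ functions in the packing. With probability at least $1/2$, they would be $r/\sqrt2$-separated in $\|\cdot\|_n$. For large $C_0$, (F3) would then give
$$cr^2\le\mathfrak R_n(\mathcal G,4r)\le4r\delta.$$
This is false when $C_0>4/c$. Part (b) follows in the same way, without the probabilistic step. ∎

### A.3 Packing numbers of convex sets

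Let $K$ be a set in a seminormed space with unit ball $B$. Define $d(K,\delta)$ as the base-two logarithm of the largest size of a $\delta$-separated subset of $K$ with diameter at most $4\delta$. This is a version of the local entropy of Le Cam (1973). Part (a) below is standard (Yang and Barron, 1999; Neykov, 2022), and part (c) is a metric form of Ruzsa's covering lemma.

**Lemma 3.** Let $K$ be bounded and convex, with $d(K,\delta)\le k$.

(a) Let $r\ge\delta$. Then $d(K,r)\le k$. An $r$-separated subset of $K$ with diameter at most $tr$, where $t\ge2$, has at most $t^k$ points. Consequently, $M(K,r)\le(2t)^kM(K,tr)$ for $t\ge1$.

(b) For every convex set $K'$ and every $r>0$, we have $2^{d(K',r)}M(K',5r)\le M(K',r/2)$.

(c) Suppose that $K$ is symmetric, $r\ge2\delta$ and $0<\tau\le1$. There is $S\subseteq K$ with
$$K\subseteq S+\tau K+rB,\qquad|S|\le\frac{M(K,r/2)}{M(K,2r/\tau)}\le(8/\tau)^k.$$

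(d) If $K$ is symmetric and $Q$ is a linear contraction, then $d(QK,16\delta)\le9k$.

*Proof.* (a) Shrinking toward a point of $K$ shows that $d(K,\cdot)$ is nonincreasing. Consider a subset of diameter at most $\rho$, where $\rho\ge4\delta$. A maximal $\rho/4$-separated subset splits it into at most $2^k$ parts of diameter at most $\rho/2$. Start from $\rho=2^jr$, with $j=2\vee\lceil\log_2t\rceil$, and split $j-2$ times. This gives the bound $2^{k(j-1)}\le t^k$. For the last claim, cover $K$ by $M(K,tr)$ balls of radius $tr$.

(b) Let $A\subseteq K'$ be $r$-separated with diameter at most $4r$, and let $A'\subseteq K'$ be $5r$-separated. The $|A||A'|$ midpoints $(a+a')/2$ lie in $K'$ and are $r/2$-separated.

(c) Consider sets $S\subseteq K$ whose distinct points satisfy $s-s'\notin\tau K+rB$. Let $A$ be a largest $r$-separated subset of $(\tau/2)K$. The $|S||A|$ sums $s+a$ lie in $2K$ and are $r$-separated. This bounds $|S|$, and a maximal $S$ gives the inclusion.

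(d) Apply (c) with $r=2\delta$ and $\tau=1/40$, and then apply $Q$. This covers $QK$ by $320^kM(QK,80\delta)$ balls of radius $4\delta$. Thus $M(QK,8\delta)\le320^kM(QK,80\delta)$, and (b) gives the claim. ∎

### A.4 Polynomial images

The next lemma combines (F5) with the random separation argument of Dudley (1978). It is important that the bound does not involve $n$.

**Lemma 4.** If $p:\mathbb R^d\to\mathbb R^n$ is a polynomial map of degree at most $D$, then
$$b(p(\mathbb R^d)\cap\rho B_2)\lesssim\rho\sqrt{d\log(eD)}.$$

*Proof.* By scaling, take $\rho=1$. Let $y_1,\dots,y_q$ be $\tau$-separated points of the set, with $\tau\le1$. The angle between $(y_i,1)$ and $(y_j,1)$ is at least $\tau/2$. A standard Gaussian linear functional on $\mathbb R^{n+1}$ therefore gives them opposite signs with probability at least $\tau/(2\pi)$.

By a union bound, some $N=d+\lceil4\pi\tau^{-1}\log q\rceil$ functionals assign distinct vectors of nonzero signs to all $q$ points. Composed with $(p,1)$, these functionals are polynomials of degree at most $D$. By (F5), the quantity $x:=(\log q)/d$ satisfies
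$$x\le\log\{4eD(2+4\pi x/\tau)\}.$$
Hence $\log q\lesssim d\log(eD/\tau)$, and Dudley's inequality finishes the proof. ∎

## Appendix B. Bounded parametric pieces

This appendix carries out Step 2 of the blueprint.

**Proposition 1.** Let $T\subseteq[-1,1]^n$ be convex, and let $k\ge1$ satisfy $b((T-T)\cap\sqrt kB_2)\le k$. There are a finite set $S\subseteq T$, a subspace $V$, and a set $\mathcal E\subseteq C\sqrt kB_2$ such that
$$T\subseteq S+(V\cap B_\infty)+\mathcal E,\qquad\log|S|+\dim V+b(\mathcal E)\lesssim k.$$

The proof uses three lemmas. In the first two, $K$ is a compact symmetric convex subset of a Euclidean space, and $K/V$ denotes its orthogonal projection onto $V^\perp$.

**Lemma 5 (Smoothing).** Suppose that $d(K,1)\le k$ with $k\ge1$, and let $R\ge1$. There is a subspace $W$ with $\dim W\le Ck$ such that
$$M\bigl((K\cap RB_2)/W,\ CR^{3/4}\bigr)\le e^k.$$

*Proof.* Let $\gamma$ be a standard Gaussian vector.

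*Step 1: a correlation bound.* Let $\Xi$ be a random point of $K$. Suppose that, given some random element independent of $\gamma$, it takes at most $e^h$ values. With $r:=1+(\mathbb E\|\Xi\|_2^2)^{1/2}$, we claim that
$$\mathbb E\langle\Xi,\gamma\rangle\lesssim\sqrt h+r\sqrt k.\tag{1}$$

Let $\mathcal N\ni0$ be a maximal $1$-separated subset of $K$, and let $\Xi'$ be the point of $\mathcal N$ nearest to $\Xi$, with ties broken by a fixed rule. Conditionally, $\Xi-\Xi'$ takes at most $e^h$ values in $B_2$. Thus $\mathbb E\langle\Xi-\Xi',\gamma\rangle\le\sqrt{2h}$.

Put $Y_j:=\max\{\langle x,\gamma\rangle:x\in\mathcal N\cap2^jrB_2\}\ge0$. Lemma 3(a), Dudley's inequality and Gaussian concentration give $(\mathbb EY_j^4)^{1/4}\lesssim2^jr\sqrt k$. Chebyshev's inequality gives $\Pr(\|\Xi'\|_2>2^{j-1}r)\le4^{1-j}$. By Hölder's inequality,
$$\mathbb E\langle\Xi',\gamma\rangle\le\mathbb EY_0+\sum_{j\ge1}(\mathbb EY_j^4)^{1/4}\,4^{3(1-j)/4}\lesssim r\sqrt k.$$
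This proves (1).

*Step 2: a trace inequality.* Let $\mathcal X$ consist of the measurable maps $x$ that take at most $\lceil e^k\rceil$ values, all in $K\cap RB_2$, and satisfy $\mathbb Ex(\gamma)=0$. Let $\mathcal J$ be the closed convex hull of the matrices $\mathbb E[x(\gamma)\gamma^\top]$, $x\in\mathcal X$. We claim that
$$\operatorname{tr}J\le C_1\sqrt k\,\bigl(\|J\|_{\rm HS}+R^{3/4}\bigr),\qquad J\in\mathcal J.\tag{2}$$

It suffices to treat $J=\mathbb E[\bar x(\gamma)\gamma^\top]$ for a finite convex combination $\bar x=\sum_\theta\pi_\theta x_\theta$. Set $\nu:=\lceil R\rceil$ and $\tau:=R^{-1/4}$. Draw independent indices $\theta_l\sim\pi$ and independent Gaussian vectors $\gamma_l$, and define
$$\Xi:=\frac1\nu\sum_{l=1}^\nu x_{\theta_l}\bigl(\tau\gamma+\sqrt{1-\tau^2}\,\gamma_l\bigr).$$
Convexity gives $\Xi\in K$, and $\mathbb E\langle\Xi,\gamma\rangle=\tau\operatorname{tr}J$.

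The conditional mean $\mathbb E[\Xi\mid\gamma]$ is obtained by multiplying the degree-$j$ Hermite component of $\bar x$ by $\tau^j$. The constant component is zero and the linear component is $J\gamma$. The summands of $\Xi$ are independent given $\gamma$, so
$$\mathbb E\|\Xi\|_2^2\le\tau^2\|J\|_{\rm HS}^2+\tau^4R^2+R^2/\nu\le\tau^2\|J\|_{\rm HS}^2+2R.$$
Given the indices, $\Xi$ takes at most $e^{2k\nu}$ values. Hence (1) gives $\tau\operatorname{tr}J\lesssim\sqrt k\,(\tau\|J\|_{\rm HS}+\sqrt R)$, which is (2).

*Step 3: the subspace.* By (2) and the minimax theorem, there is a matrix $U$ with $\|U\|_{\rm HS}\le C_1\sqrt k$ such that
$$\operatorname{tr}((I-U)J)\le C_1\sqrt kR^{3/4}\qquad\text{for all }J\in\mathcal J.$$
Let $W$ be spanned by the eigenvectors of $(I-U)^\top(I-U)$ with eigenvalues below $1/4$. Each such unit eigenvector $v$ has $\|Uv\|_2\ge1/2$, so $\dim W\le4C_1^2k$. Also, $\|(I-U)y\|_2\ge\frac12\operatorname{dist}(y,W)$ for every $y$.

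Suppose that $\lceil e^k\rceil$ points of $K\cap RB_2$ have $a$-separated projections onto $W^\perp$. Let $s(\gamma)$ maximize $\langle(I-U)s,\gamma\rangle$ over these points. Then $(s-\mathbb Es)/2\in\mathcal X$, and Sudakov's inequality gives
$$ca\sqrt k\le\mathbb E\langle(I-U)s(\gamma),\gamma\rangle\le2C_1\sqrt kR^{3/4}.$$
Hence $a\lesssim R^{3/4}$. ∎

**Lemma 6 (Halving).** There is a universal $C_2\ge1$ with the following property. If $d(K,\delta)\le k$ with $k\ge1$, then some subspace $V$ with $\dim V\le36k$ satisfies $d(K/V,C_2\delta)\le k/2$.

*Proof.* Rescale so that $16\delta=1$, and put $\kappa:=9k$. By Lemma 3(d), every orthogonal projection $K'$ of $K$ has $d(K',1)\le\kappa$. For a large universal $\lambda$, choose $V$ to minimize
$$\Psi(V):=\lambda\dim V+\log M(K/V,1).$$
A minimizer exists because $\Psi$ takes finitely many values.

*Step 1: the dimension of $V$.* Suppose that $N:=\dim V\ge4\kappa$. Let $L$ be the orthogonal projection onto $V$ of $\{x\in K:\operatorname{dist}(x,V)\le1\}$. Then $d(L,1)\le\kappa$. Take the ellipsoid of (F6) for $L$ within its span, and let $V_0$ be spanned by its semiaxes of length at least $t\ge1$.

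The ellipsoid contains $V_0\cap tB_2$, which contains at least $t^{\dim V_0}$ points that are $1$-separated. Covering the ellipsoid by translates of $L$ and applying Lemma 3(a) gives
$$t^{\dim V_0}\le e^{CN}(2t)^\kappa.$$
For a large universal $t$, this implies $\dim V_0\le N/2$. The reverse covering in (F6) shows that $L/V_0$ is covered by $e^{CN}(3t)^N$ unit balls.

The set $K$ is covered by $M(K/V,1)$ translates of $2L+B_2$. Hence $K/V_0$ is covered by $e^{CN}M(K/V,1)$ balls of radius $3$. By Lemma 3(a),
$$\log M(K/V_0,1)\le\log M(K/V,1)+C'N,$$
where $C'$ does not depend on $\lambda$. Taking $\lambda>2C'$ gives $\Psi(V_0)<\Psi(V)$, a contradiction. So $\dim V<4\kappa=36k$.

*Step 2: the projection.* Let $K':=K/V$. Apply Lemma 5 to $K'$, with a radius $R$ to be chosen. We obtain $W\subseteq V^\perp$ and $r=CR^{3/4}\ge1$. The set $K'$ is covered by $M(K',R)$ translates of $2(K'\cap RB_2)$. Therefore $K'/W$ is covered by $e^\kappa M(K',R)$ balls of radius $2r$.

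Lemma 3(c) gives $K'\subseteq S+r^{-1}K'+2B_2$, with $|S|\le M(K',1)/M(K',4r)$. Projecting this inclusion covers $K'/W$ by $|S|e^\kappa M(K',R)$ balls of radius $4$. By Lemma 3(a),
$$M(K'/W,1)\le(16e)^\kappa M(K',1)\,\frac{M(K',R)}{M(K',4r)}.$$
Since $\Psi(V)\le\Psi(V\oplus W)$, it follows that
$$\log M(K',4r)-\log M(K',R)\le C\kappa,$$
with $C$ independent of $R$.

On the other hand, Lemma 3(b) and the monotonicity of $d(K',\cdot)$ give $M(K',\rho)\ge2^{d(K',R)}M(K',10\rho)$ whenever $10\rho\le R$. Multiplying over successive scales yields
$$d(K',R)\,\lfloor\log_{10}(R/4r)\rfloor\lesssim k.$$
Since $R/r\asymp R^{1/4}$, a large universal $R$ gives $d(K',R)\le k/2$. ∎

The last lemma supplies control in the supremum norm. Its proof is the comparison argument of Kanter (1977) and Vaaler (1979).

**Lemma 7 (Sections of a thickened cube).** For every subspace $V\subseteq\mathbb R^n$ and all $a,\rho>0$,
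$$\operatorname{vol}_V\bigl(V\cap(aB_\infty+\rho B_2)\bigr)\le e^{\pi\rho^2}\operatorname{vol}_V\bigl(V\cap(a+\tfrac12)B_\infty\bigr).$$

*Proof.* Let $\Lambda$ be the body on the left, and put $g(x):=\exp\{-\pi(|x|-a)_+^2\}$. Then
$$\operatorname{vol}_V(\Lambda)\le e^{\pi\rho^2}\int_\Lambda\prod_{i=1}^ng(v_i)\,dv.$$
We replace the factors $g(v_i)$, one at a time, by $\mathbf 1\{|v_i|\le a+\frac12\}$. If $v_i$ vanishes on $V$, nothing changes. Otherwise, the product of $\mathbf 1_\Lambda$ and the other factors is even and log-concave. By Prékopa's theorem, its marginal along $v_i$ is even and nonincreasing in $|v_i|$. Since $0\le g\le1$ and $\int g=2a+1$, the replacement cannot decrease the integral. ∎

**Proof of Proposition 1.** Let $G$ be the closure of $T-T$. It also satisfies $b(G\cap\sqrt kB_2)\le k$. Put $r:=2C_0\sqrt k$. Since $(G-G)/2=G$, Lemma 2(b) gives $d(G,r)\le k_0$ for some $1\le k_0\lesssim k$.

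*Step 1: choose $V$.* Let $k_j:=2^{-j}k_0$ and $r_j:=C_2^jr$. Starting from $G_0=G$, apply Lemma 6 repeatedly, each time within the orthogonal complement of the earlier subspaces. This produces projections $G_j$ with $d(G_j,r_j)\le k_j$.

Stop at the first $j_*$ with $k_{j_*}<1$. By convexity, $G_{j_*}$ has diameter at most $r_{j_*}$. It has the form $G/V$ with $\dim V\le72k_0$, and it is a projection of every $G_j$. Lemma 3(d) gives $d(G/V,16r_j)\le9k_j$, so Lemma 3(a) yields
$$\log M(G/V,16r)\le\sum_{j<j_*}9k_j\log(2C_2)\lesssim k.$$
Let $Q$ be the projection onto $V^\perp$. Since $T$ lies in a translate of $G$, there is $S_0\subseteq T$ with $\log|S_0|\lesssim k$ and
$$T\subseteq S_0+G',\qquad G':=\{g\in G:\|Qg\|_2\le16r\}.$$

*Step 2: control the complexity of the remainder.* Lemma 3(c), applied to $G'$, gives $S'\subseteq G'$ with $\log|S'|\lesssim k$ and
$$G'\subseteq S'+\tfrac12G'+A,\qquad A:=\tfrac52G\cap2rB_2.$$
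The last summand lies in $\frac52G$ because it has the form $g-s-g'/2$ with $g,s,g'\in G$. The hypothesis gives $b(A)\lesssim k$.

By iteration, each $g\in G'$ equals $\sum_{j\ge0}2^{-j}(s_j+a_j)$ with $s_j\in S'$ and $a_j\in A$. Hence $G'\subseteq V+\mathcal E_0$, where $\mathcal E_0$ consists of all sums $\sum_j2^{-j}(Qs_j+a_j)$. We have $\mathcal E_0\subseteq\rho B_2$ for some $\rho\lesssim\sqrt k$, and
$$b(\mathcal E_0)\le2b(QS')+2b(A)\lesssim k.$$

*Step 3: make the linear part bounded.* For each $t\in T$, fix a representation $t=s+v+e$ with $s\in S_0$, $v\in V$ and $e\in\mathcal E_0$. Then $v\in\Lambda:=V\cap(2B_\infty+\rho B_2)$.

Take a maximal subset of $\Lambda$ that is $\frac12$-separated in the supremum norm. The corresponding translates of $V\cap\frac14B_\infty$ are disjoint and lie in $V\cap(\frac94B_\infty+\rho B_2)$. By Lemma 7, there are at most $e^{\pi\rho^2}11^{\dim V}\le e^{Ck}$ of them. Thus $\Lambda$ splits into $e^{Ck}$ cells of supremum-norm diameter at most $1$.

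Group the points $t$ according to $s$ and the cell of $v$. Let $S$ contain one point from each nonempty group. The proposition follows with $\mathcal E:=\mathcal E_0-\mathcal E_0$. ∎

## Appendix C. Proofs of main results

### C.1 Proof of Theorem 1

**Part 1.** Let $\delta:=\bar\delta_n(\mathcal F)$, $k:=n\delta^2\ge1$ and $r:=C_0\delta$. Lemma 2(a), applied to each $\mathcal F-f_0$, gives $d(\mathcal F,r)\lesssim k$. Let $\mathcal N$ and $\mathcal M$ be largest $r$-separated and $4r$-separated subsets of $\mathcal F$. By Lemma 3(a), $|\mathcal N|\le e^{Ck}|\mathcal M|$.

For $s\in\mathcal N$, define
$$Y_s:=\sup\{|P_n^\epsilon(f-s)|:f\in\mathcal F,\ \|f-s\|\le2r\}.$$
Then $\mathbb EY_s\le4r\delta$, and (F1) gives $(\mathbb EY_s^k)^{1/k}\lesssim\delta^2$.

Fix $f,f'\in\mathcal F$ with $\|f-f'\|\le\delta$. For each $g\in\mathcal M$, choose $s(g)\in\mathcal N$ within distance $r$ of $(f'+g)/2$. The map $g\mapsto s(g)$ is injective, because $\mathcal M$ is $4r$-separated. Both $(f+g)/2$ and $(f'+g)/2$ belong to $\mathcal F$ and lie within $2r$ of $s(g)$. Hence $|P_n^\epsilon(f-f')|\le4Y_s$ for at least $|\mathcal M|$ different points $s$. It follows that
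$$\sup_{\|f-f'\|\le\delta}|P_n^\epsilon(f-f')|^k\le\frac{4^k}{|\mathcal M|}\sum_{s\in\mathcal N}Y_s^k.$$
Taking expectations and $k$th roots gives $\mathfrak R_n(\mathcal F-\mathcal F,\delta)\lesssim\delta^2$.

**Part 2.** Let $\mathcal G:=\mathcal F-\mathcal F$, $\delta:=n^{-1/2}\vee\delta_n(\mathcal G)$ and $k:=n\delta^2$. The class
$$\mathcal A:=\{g\in\mathcal G:\|\Pi g\|\le\delta\}$$
is symmetric and convex, and Lemma 2(a) gives $d(\mathcal A,2C_0\delta)\lesssim k$. By Lemma 3(c),
$$\mathcal A\subseteq S+\tfrac12\mathcal A+\mathcal B,\qquad\mathcal B:=\{g\in\tfrac52\mathcal G:\|g\|\le4C_0\delta\},$$
where $S\subseteq\mathcal A$ and $\log|S|\lesssim k$. Apply $\Pi$, take Rademacher complexities, and absorb the middle term:
$$\tfrac12\mathfrak R_n(\Pi\mathcal A)\le\mathfrak R_n(\Pi S)+\mathfrak R_n(\Pi\mathcal B).$$

Bernstein's inequality for a finite class gives $\mathfrak R_n(\Pi S)\lesssim\delta\sqrt{k/n}+k/n\lesssim\delta^2$. Jensen's inequality and contraction give $\mathfrak R_n(\Pi\mathcal B)\le\mathfrak R_n(\mathcal B)\lesssim\delta^2$. Thus $\mathfrak R_n(\Pi\mathcal G,\delta)\lesssim\delta^2$. Since $\Pi\mathcal F-\Pi f_0\subseteq\Pi\mathcal G$, part 1 finishes the proof.

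**Part 3.** Let $k_j:=\hat k(\mathcal F_j-\mathcal F_j)$ and $k:=\sum_jk_j$. By part 1 and Lemma 1,
$$\mathbb Ek\lesssim n\sum_j\bar\delta_n^2(\mathcal F_j).\tag{3}$$
Fix the sample. Apply Proposition 1 to each $\mathcal F_j|_n$, obtaining $S_j,V_j,\mathcal E_j$. Since $\partial\mathcal H\subseteq\sum_j(\mathcal F_j-\mathcal F_j)$, we have $\partial\mathcal H|_n\subseteq S+V+\mathcal E$, where
$$S:=\sum_j(S_j-S_j),\qquad V:=\sum_jV_j,\qquad\mathcal E:=\sum_j\overline{\operatorname{conv}}(\mathcal E_j-\mathcal E_j).$$
These satisfy $\log|S|+\dim V+b(\mathcal E)\lesssim k$.

Each nonempty set $(s+V+\mathcal E)\cap\sqrt kB_2$ lies in a translate of $\Lambda+2\mathcal E$, where $\Lambda:=V\cap(2\mathcal E+2\sqrt kB_2)$. By volume comparison, $\Lambda\subseteq\mathcal N+\frac12\Lambda$ for some $\mathcal N\subseteq\Lambda$ with $|\mathcal N|\le5^{\dim V}$. Each point of $\mathcal N$ is a point of $2\mathcal E$ plus a vector of length at most $2\sqrt k$. Hence
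$$b(\Lambda)\le2b(\mathcal N)\le4b(\mathcal E)+C\sqrt{k\log|\mathcal N|}\lesssim k.$$
By (F2), $b(\partial\mathcal H|_n\cap\sqrt kB_2)\lesssim k$, so $\hat k(\partial\mathcal H)\lesssim k$. Lemma 1 and (3) complete the proof. ∎

### C.2 Proof of Theorem 2

Let $\mathcal H:=\varphi(\mathcal F_1,\dots,\mathcal F_m)$. Keep $k_j$ and $k$ as in (3), and put
$$L:=\log(eD),\qquad\kappa:=kL+n\beta.$$
By Lemma 1 and (3), it suffices to show that, for every sample,
$$b(\partial\mathcal H|_n\cap\sqrt\kappa B_2)\lesssim\kappa.\tag{4}$$

**Step 1: decompose the inputs.** View the elements of $T:=\prod_j\mathcal F_j|_n$ as $n\times m$ matrices with rows $t_i$. Take the Cartesian product of the decompositions from Proposition 1. For each $t\in T$ we may then fix a representation
$$t=a+e,\qquad a\in\mathcal A:=S+(V\cap B_\infty),\qquad e\in\mathcal E_1\times\dots\times\mathcal E_m.$$
The entries of $a$ lie in $[-2,2]$, and
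$$\log|S|+\dim V+\sum_jb(\mathcal E_j)+\sum_i\|e_i\|_2^2\lesssim k.$$

Write $\varphi(t):=(\varphi(Z_i,t_i))_i$ and $p(t):=(p_{Z_i}(t_i))_i$. Let $\mathcal U$ be the set of vectors $\varphi(t)-p(a)$ as $t$ ranges over $T$. Conditions A2 and A3 give
$$\sup_{u\in\mathcal U}\|u\|_2\lesssim\sqrt k+\sqrt n\,\beta\lesssim\sqrt\kappa.\tag{5}$$

**Step 2: bound second derivatives.** Let $q$ be a polynomial of degree at most $D$ that is bounded by $A$ on the cube $[-2,2]^m$. For $x,y$ in the cube, Markov's polynomial inequality on the segment $[x,y]$ gives $|\langle\nabla q(x),y-x\rangle|\le2D^2A$. Taking $y=\pm2h/\|h\|_\infty$ and subtracting gives
$$|\langle\nabla q(x),h\rangle|\le D^2A\|h\|_\infty.$$
Since $|p_z|\le2$ on the cube, two applications of this bound give
$$|h^\top\nabla^2p_z(x)h'|\le2D^4\|h\|_\infty\|h'\|_\infty\qquad\text{on the cube}.\tag{6}$$

**Step 3: bound the complexity of the remainder.** For $l\ge0$, let $\mathcal A_l\subseteq\mathcal A$ be a supremum-norm net of mesh $2^{-l}D^{-4}$. By volume comparison, we may take
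$$\log|\mathcal A_l|\le\log|S|+\dim V\cdot\log(3\cdot2^lD^4)\lesssim k(L+l).$$
Let $a^l\in\mathcal A_l$ be nearest to $a$. The entries of $a^l+e=t+(a^l-a)$ lie in $[-2,2]$. For $\psi\in\{\varphi,p\}$, define $\Gamma_\psi(a,e):=\psi(a+e)-\psi(a)$. By A3,
$$\varphi(t)-p(a)=\Gamma_\varphi(a^0,e)+\sum_{l\ge1}\bigl\{\Gamma_p(a^l,e)-\Gamma_p(a^{l-1},e)\bigr\}+\zeta,\qquad\|\zeta\|_\infty\le5\beta.\tag{7}$$

Fix $l\ge1$ and a value $(x,y)$ of the pair $(a^l,a^{l-1})$, so that $\|x-y\|_\infty\le3\cdot2^{-l}D^{-4}$. The $i$th coordinate of $\Gamma_p(x,e)-\Gamma_p(y,e)$ is a function of $e_i$ that vanishes at $0$. By (6), it is $6\cdot2^{-l}$-Lipschitz on the convex set where both $x_i+e_i$ and $y_i+e_i$ lie in the cube. This set contains $0$.

The vectors associated with this pair therefore have length at most $C2^{-l}\sqrt k$. By (F4), they form a set of complexity at most $C2^{-l}k$. By (F2), the union over all pairs has complexity at most $C2^{-l}k\sqrt{L+l}$.

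The first term of (7) is handled in the same way, using A2 in place of (6), and contributes at most $Ck\sqrt L$. Summing over $l$ gives
$$b(\mathcal U)\lesssim k\sqrt L+n\beta\le\kappa.\tag{8}$$

**Step 4: localize the polynomial part.** Every $h\in\partial\mathcal H|_n$ can be written as
$$h=\lambda\{p(s+v)-p(s'+v')\}+\lambda(u-u'),$$
with $\lambda\in[0,1]$, $s,s'\in S$, $v,v'\in V$ and $u,u'\in\mathcal U$. If $\|h\|_2\le\sqrt\kappa$, then (5) shows that the first term has length at most $C\sqrt\kappa$.

For fixed $(s,s')$, that term is a polynomial of degree at most $D+1$ in the $2\dim V+1$ variables $(\lambda,v,v')$. Lemma 4 and (F2) bound its total contribution by $C\sqrt\kappa\sqrt{kL}\lesssim\kappa$. The second term contributes at most $2b(\mathcal U)$, which is of order at most $\kappa$ by (8). This proves (4). ∎

### C.3 Proof of Theorem 3

**A common packing argument.** Let $Z=(J,\xi)$, where $J$ is uniform on $\{1,\dots,k\}$ and independent of $\xi$. Take
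$$q:=\lfloor(D/6)\wedge(n/k)^{1/6}\rfloor\ \text{ in part 1},\qquad q:=\lfloor(n/k)^{1/6}\rfloor\ \text{ in parts 2 and 3}.$$
The hypotheses allow us to assume that $q$ exceeds any given universal constant. Put $\Delta^2:=k\log q/(48n)$, so that $\Delta\le q^{-3}\sqrt{\log q}$.

In each part we construct orthonormal functions $g_1,\dots,g_q$ of $\xi$ such that $\mathcal H$ contains all the functions
$$h_\sigma(Z):=\Delta\,g_{\sigma_J}(\xi),\qquad\sigma\in\{1,\dots,q\}^k,$$
and $|h_\sigma|\le1/2$. We first check that this is enough.

A Hamming ball of radius $k/2$ has at most $2^kq^{k/2}$ points. Greedy selection therefore gives at least $q^{k/4}$ words at pairwise distance greater than $k/2$. The corresponding functions satisfy
$$\Delta<\|h_\sigma-h_{\sigma'}\|\le\sqrt2\,\Delta.$$
Subtract one of them from all the others, and apply Lemma 2(a) with $\delta=n^{-1/2}\vee\delta_n(\partial\mathcal H)$. Either $\Delta<C_0\delta$ or $k\log q\lesssim n\delta^2$. In both cases $\delta^2\gtrsim(k/n)\log q$. For large $q$ this lower bound exceeds $1/n$, so it applies to $\delta_n^2(\partial\mathcal H)$.

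In the regression model, the pairwise Kullback–Leibler divergences of the samples are at most $3n\Delta^2=(k/16)\log q$. Fano's inequality gives a minimax risk of at least $c\Delta^2$.

**Part 1.** Let $\xi$ be uniform on $\{-1,1\}^q$, and put $g_j:=\xi_j$ and $\mathcal F:=\{t_J:t\in[-1,1]^k\}$. A subset of a $k$-dimensional linear space has localized complexity at most $\delta\sqrt{k/n}$, so $\bar\delta_n^2(\mathcal F)\le k/n$.

Exactly $q$ of the $3q$ Chebyshev nodes of $[-2,2]$ lie in $[-1,1]$. Call them $u_1,\dots,u_q$. The Hermite–Fejér fundamental polynomials for the $3q$ nodes have degree less than $6q$, are nonnegative on $[-2,2]$, and sum to one. Each equals one at its own node and zero at the others. Let $H_j$ be the polynomial for $u_j$, and set
$$\varphi(z,u):=\Delta\sum_{j=1}^q\xi_jH_j(u).$$
Then $|\varphi|\le\Delta$ and $\varphi(z,u_j)=\Delta\xi_j$, so $\varphi(\mathcal F)$ contains every $h_\sigma$. By Markov's inequality, the Lipschitz constant of $\varphi(z,\cdot)$ is at most $18q^2\Delta$, which is at most $(2q)^{-1/2}$ for large $q$.

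Bernstein's growth inequality bounds $|\varphi(z,\cdot)|$ by $5^D\Delta$ on the disc of radius $4$. Since $\Delta\le(k/n)^{1/4}$, this is at most $1$ when $D\le c\log(n/k)$.

**Part 2.** Let $\xi$ be uniform on the vertices $x_1,\dots,x_q$ of a regular polygon inscribed in the unit circle, and put $g_j:=\sqrt q\,\mathbf 1\{\xi=x_j\}$. Let $\mathcal F$ consist of the functions bounded by $1$ that are affine in $\xi$ for each value of $J$. This class lies in a space of dimension $3k$.

For $\lambda\in[0,1]$ and $f=\lambda\{\langle\xi,x_j\rangle-\cos(2\pi/q)\}/2$, we have
$$f_+/2=\lambda\,\frac{1-\cos(2\pi/q)}4\,\mathbf 1\{\xi=x_j\}.$$
The fraction is at least $2q^{-2}\ge\Delta\sqrt q$. Choosing $j$ separately for each value of $J$ produces every $h_\sigma$.

**Part 3.** Take the construction of part 1 with the present value of $q$, and append to $\xi$ an independent fair coin $A\in\{0,1\}$. Put $w:=A$, $g_j:=\sqrt2A\xi_j$ and
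$$\mathcal F:=\{(1-A)t_J+\sqrt2A\,\varphi(Z,t_J):t\in[-1,1]^k\}.$$
Then $w\mathcal F$ contains every $h_\sigma$.

For $h\in\partial\mathcal F$, the function $(1-A)h$ lies in a fixed space of dimension $k$, and $Ah$ lies in a fixed space of dimension $kq$. The Lipschitz bound from part 1 gives $\|Ah\|\le q^{-1/2}\|(1-A)h\|$. Hence
$$\mathfrak R_n(\partial\mathcal F,\delta)\le\delta\sqrt{k/n}+q^{-1/2}\delta\sqrt{kq/n}=2\delta\sqrt{k/n},$$
and $\delta_n^2(\partial\mathcal F)\le4k/n$. ∎

### C.4 Proof of Corollary 1

Let $\Delta^2$ be the bracketed quantity in the corollary, and put $h_f:=\ell(\cdot,f_0)-\ell(\cdot,f)$. The star hull of $\{h_f:f\in\mathcal F\}$ is contained in $\partial\varphi(\mathcal F_1,\dots,\mathcal F_m)$. By Theorem 2, its critical radius is at most $C\Delta$.

The uniform local concentration inequality (Bartlett et al., 2005; van der Laan, 2026, Theorem 2) then gives, with probability at least $1-\eta$,
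$$(P_n-P)h_f\lesssim\|h_f\|\Delta+\Delta^2\qquad\text{for all }f\in\mathcal F.$$
Let $x:=R(\hat f_n)-R(f_0)\le2$. The definition of $\hat f_n$ gives $x\le(P_n-P)h_{\hat f_n}$, and A4 gives $\|h_{\hat f_n}\|^2\le(c_{\rm Bern}+2)x$. Thus $x\lesssim\sqrt{c_{\rm Bern}x}\,\Delta+\Delta^2$, which implies $x\lesssim c_{\rm Bern}\Delta^2$. ∎
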